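# Recurrent Neural Networks with One Evolving Synapse Count in Square-Root Time

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Evolving recurrent neural networks are super-Turing, and a single evolving bias suffices to make them so. Here, we ask whether anything is gained when a connection between two neurons evolves instead. We prove that a fixed rational network with one such connection, whose evolution is computable in polynomial time, counts the satisfying assignments of any Boolean formula of length $s$ in $n$ variables in time $2^{n/2}s^{O(1)}$. Static real-weighted networks come arbitrarily close to this exponent. We also prove that $T$ steps of a network with static rational connections and arbitrary evolving biases can be simulated at an amortized cost of $T^{5/3+\varepsilon}$. Hence, unless conventional machines with advice can count exponentially faster than by enumeration, the exponent $1/2$ is optimal, and evolving biases cannot bring it below $3/5$.**

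## I. Introduction

A neural network can change in two different ways. The background activity received by a neuron may vary, which adds a number to a signal. The strength of a connection may also vary, which multiplies a signal by a number. Synaptic plasticity usually refers to the second mechanism.

The theory of computational power has not distinguished between them. Static networks are Turing equivalent with rational weights [1], and super-Turing with real weights [2]. Cabessa and Siegelmann proved that evolving rational networks have the same power as static real ones [3]. In their construction, however, no connection between two neurons ever changes: one bias delivers an advice to a static network. Later work showed that even two-valued evolving weights suffice [4], and classified evolutions by their Kolmogorov complexity [5]. Throughout, evolution serves as a source of non-recursive information. Does an evolving connection provide anything that an evolving bias does not?

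We show that it provides a square-root speedup over enumeration, for which no non-recursive information is needed. A network with one evolving connection counts the satisfying assignments of a formula in time $2^{n/2}s^{O(1)}$. This is the exponent of Grover's quantum search [6], but it is obtained for exact counting, where black-box quantum algorithms gain at most a constant factor [7]. This result and our simulations are unconditional. Under a hardness hypothesis for counting, they imply that the exponent is optimal and out of reach of evolving biases.

The closest earlier work is Williams's Merlin–Arthur protocol [8], which *verifies* such a count in time $2^{n/2}s^{O(1)}$, given a message from an all-powerful prover. We borrow its idea of enumerating half of the variables and packing all assignments of the other half into one algebraic object. Our networks find the count with no prover and no randomness. Koiran and Sontag showed that $T$ high-precision weights can store about $T^2$ retrievable bits [9], but a table of answers for our problem would be exponential in $s$ rather than in $n$. The parallelism hidden in long numbers is also classical [10]. The difficulty here is that a network has no instruction to multiply two activation values, to divide with remainder, or to read an arbitrary digit.

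## II. Evolving Recurrent Neural Networks

We use the model of [3]. An *evolving recurrent neural network* has $N$ neurons, initially at zero, which are updated according to

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^N a_{ij}(t)x_j(t)+\sum_{j=1}^2 b_{ij}(t)u_j(t)+c_i(t)\Big),\tag{1}$$

where $\sigma(x)=\min(1,\max(0,x))$. The weights do not depend on the input and are bounded in absolute value by a constant $W$. We call the $a_{ij}$ the *recurrent weights*.

The input word arrives one bit per step on a data line, accompanied by a validation line. Two binary output neurons deliver the answer in the same manner. The classes Ev-RNN[$\mathbb Q$] and Ev-RNN[$\mathbb R$] consist of the networks with rational and real weights, respectively. The class RNN[$\mathbb R$] consists of those with static real weights. The following result is proved in [2], [3].

*Theorem 1:* Each of these three classes decides all languages in exponential time, and exactly **P/poly** in polynomial time.

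We need the linear precision lemma of [2], [3] in the following form.

*Lemma 1:* For each network and each $T$, there is an integer $P=O(T)$ with the following property. If the weights, and the activation values at every step, are rounded with errors at most $2^{-P}$, then all activation values up to time $T$ change by less than $1/2$.

*Proof:* Since $\sigma$ is 1-Lipschitz, the largest error satisfies $e(0)=0$ and $e(t+1)\le NW e(t)+(N+4)2^{-P}$. □

A *$T$-table* of a network lists such $P$-bit approximations of its weights at all times $t<T$. It has $O(T^2)$ bits and determines every answer given by time $T$. A network is *feasible* if a $T$-table of it can be computed in time $T^{O(1)}$.

## III. Coarse Networks, Counting, and Register Machines

We call an Ev-RNN[$\mathbb R$] *coarse* if its recurrent weights take finitely many values, all rational. Its biases and input weights may follow arbitrary bounded real sequences. Coarse networks include the networks by which [3] proves super-Turing power, and the normal forms of [4], [5]. In particular, they have the full power described in Theorem 1.

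We compare networks on the following problem. Let $F$ be a formula over $\wedge,\vee,\neg$, the constants $0,1$, and $n\ge1$ variables. Let $s$ be the length of its code and $\#F$ the number of its satisfying assignments. The code begins with $n$ in unary, and is such that fixing variables does not lengthen it. Define

$$\mathrm{COUNT}=\{(F,c): 0\le c\le \#F\},$$

where $c$ is written with $n+1$ bits. Binary search finds $\#F$ with $n+1$ queries to COUNT. The *counting exponent* of a class is the infimum of all $\gamma$ such that some network of the class decides COUNT in time $2^{\gamma n}s^{O(1)}$.

Our lower bounds use a counting, non-uniform version of the formula satisfiability hypothesis of [11].

*Hypothesis (H):* For no $\delta>0$ can a bounded-error randomized random access machine (RAM) compute $\#F$ in time $2^{(1-\delta)n}s^{O(1)}$, even if it begins by reading an advice string depending only on $n$ and $s$.

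This hypothesis concerns unrestricted formulas. The recent refutation of the Exponential Time Hypothesis (see [12], [13]) concerns conjunctive normal forms of bounded width, and the standard conversion to that form introduces a variable for every connective. To our knowledge, (H) remains open.

To describe networks, we use an intermediate model. A *register machine* is a multitape Turing machine with finitely many real registers and finitely many *multipliers*. A multiplier is a sequence $w(t)\in[0,1]$ independent of the input. Step $t$ consists of one Turing transition, followed by a finite list of instructions determined by the control state. The instructions are:

1. $r\leftarrow\alpha_0+\sum_i\alpha_i r_i$, with fixed rational $\alpha_i$;
2. $r\leftarrow|r|$;
3. $r\leftarrow w(t)\cdot r$;
4. report to the control whether $r\le0$ or $r\ge1/2$.

A program must keep its registers in $[-1,1]$, and must never test a value in $(0,1/2)$. It is started at a step which it does not know, at most linear in the length of the input. Time is counted from step $0$.

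*Lemma 2:* A register machine can be simulated, with constant-factor slowdown, by a network whose weights are static and rational except for one recurrent weight per multiplier. That weight equals $w(\lfloor t/\kappa\rfloor)$, for some constant $\kappa$.

*Proof:* The construction of [1] stores the incoming word and simulates each Turing transition in constant time, with the control state held in Boolean neurons.

Represent a register $r$ by two neurons $r^+=\sigma(r)$ and $r^-=\sigma(-r)$. Since $r=r^+-r^-$ and $|r|=r^++r^-$, the first two instructions are instances of (1). For the third, send $r^+$ and then $r^-$ through one connection of weight $w$, into a neuron with no other input. For the fourth, $\sigma(2r^+)$ is the required bit.

If $v\in[0,1]$ and $g\in\{0,1\}$, then $\sigma(v+g-1)=gv$. Boolean neurons can therefore select which results are written and which values are kept. A ring of $\kappa$ Boolean neurons schedules the boundedly many operations of a step. □

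Note that a register can be multiplied in $O(P)$ steps by a number $0.d_1\cdots d_P$ written in binary on a tape. Start from $r'=0$ and perform $r'\leftarrow(r'+d_ir)/2$ for $i=P,\dots,1$. We call this *shift-and-add*. A multiplier does the same work in one step.

## IV. The Counting Power of Evolving Recurrent Neural Networks

In this section, we first express $\#F$ through the fractional part of one very long number. We then show how to extract that fractional part, given multiplications by a few constants independent of $F$. Finally, we supply these constants by an evolving weight, or by static real weights.

Fix $m$ with $n/2\le m\le n$. By adding unused variables and rescaling the threshold $c$, we may regard $F$ as a function $F(a,b)$ of $a,b\in\{0,1\}^m$. Put $K=2^m$ and $R=2K^2$.

Index the first $K$ primes greater than $K$ by the words $a\in\{0,1\}^m$, and let $p_a$ be the ninth power of the prime with index $a$. The $p_a$ are pairwise coprime and exceed $32K^4$. By Chebyshev's estimates, the primes are $O(mK)$. Hence, for a fixed integer $C$,

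$$M:=\prod_a p_a\le2^{B-2},\qquad\text{where } B=B(m):=Cm2^m.$$

We call integers $X_{i,e}$, for $1\le i\le m$ and $e\in\{0,1\}$, *selectors* if for every $a$,

$$X_{i,e}\equiv\begin{cases}1&\text{if }a_i=e\\0&\text{otherwise}\end{cases}\pmod{p_a}.$$

By the Chinese remainder theorem, selectors exist in $[0,M)$ and are computable in time $K^{O(1)}$.

We use Barrington's theorem [14], combined with formula balancing [15]. From $F$, one can compute in polynomial time a length $\ell=s^{O(1)}$, indices $i_1,\dots,i_\ell$, and $5\times5$ permutation matrices $\Pi_{j,0},\Pi_{j,1}$ such that, for every assignment $x$,

$$F(x)=\big(\Pi_{\ell,x_{i_\ell}}\cdots\Pi_{1,x_{i_1}}\big)_{2,1}.$$

Given selectors, define

$$A_j(b)=\begin{cases}X_{i_j,0}\Pi_{j,0}+X_{i_j,1}\Pi_{j,1}&\text{if }i_j\le m,\\ \Pi_{j,b_{i_j-m}}&\text{if }i_j>m,\end{cases}$$

and

$$Z=\sum_b\big(A_\ell(b)\cdots A_1(b)\big)_{2,1},\qquad \theta=\sum_a\frac{\lfloor p_a/R\rfloor}{p_a}.$$

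Note that $0\le\theta\le K/R\le1/4$. Write $\|y\|$ for the distance from $y$ to the nearest integer. The next lemma, a variant of the fractional form of Chinese remaindering, shows that one multiplication by $\theta$ adds up all the residues of $Z$.

*Lemma 3:* $\big|R\,\|\theta Z\|-\#F\big|\le1/16$.

*Proof:* Modulo $p_a$, the matrix $A_j(b)$ is the permutation matrix selected by the assignment $(a,b)$. Thus $Z\equiv n_a\pmod{p_a}$, where $n_a=\sum_bF(a,b)$. It follows that $\theta Z$ differs by an integer from

$$\varphi=\sum_a n_a\frac{\lfloor p_a/R\rfloor}{p_a}.$$

We have $0\le1/R-\lfloor p_a/R\rfloor/p_a<1/p_a$ and $\sum_an_a=\#F\le K^2$. Hence $0\le\varphi\le1/2$, so that $\|\theta Z\|=\varphi$. Moreover, $0\le\#F-R\varphi\le RK^2/(32K^4)=1/16$. □

*Lemma 4:* Let $E$ be an integer known to a register machine, with $B\le E\le2^{O(m)}$. Let $X_{i,e}$ be selectors with $|X_{i,e}|\le2^{E-2}$. Suppose that the machine has routines which multiply a register by reals $\xi_{i,e}$ satisfying

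$$|\xi_{i,e}-2^{-E}X_{i,e}|\le\eta:=2^{-4E\ell}.\tag{2}$$

Then it can decide whether $\#F\ge c$ with $O(K\ell)$ calls to these routines and $E\,s^{O(1)}$ other steps.

*Proof:* First, the machine accumulates a scaled copy of $Z$. For each $b$, it loads the vector $(1/K,0,0,0,0)$ into five registers. It applies $A_1(b),\dots,A_\ell(b)$ in turn, with each $X_{i,e}$ replaced by $\xi_{i,e}$, and adds the second coordinate of the result to an accumulator. Each matrix requires at most ten calls.

Since $|\xi_{i,e}|\le1/2$, these matrices have operator norm at most $1$ for the 1-norm. All registers therefore stay in $[-1,1]$. The same norm bound holds with $2^{-E}X_{i,e}$ in place of $\xi_{i,e}$, and this substitution changes each matrix by at most $2\eta$ in norm. Hence the accumulator ends within $2\ell\eta$ of $2^{-D}Z$, where

$$D=m+E\cdot|\{j:i_j\le m\}|\le m+E\ell.$$

Next, the machine computes $4E\ell$ binary digits of $\theta$ on a tape. It finds the primes by a polynomial-time test [16], adds the $K$ fractions along a balanced tree, and performs one division. With fast integer arithmetic [17], this takes $E\,s^{O(1)}$ steps. One shift-and-add then gives a register $y$ with

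$$|y|\le1/4,\qquad |y-2^{-D}\theta Z|\le(2\ell+1)\eta.$$

The first $D$ digits of $y$ must now be discarded. Testing them one by one could be slow, since nothing keeps $y$ away from the boundaries between digits. We remove them without any test by iterating the tent map, a device familiar from the study of deep networks [18]. For every real $x$,

$$\|2x\|=\tfrac12-\big|2\|x\|-\tfrac12\big|.$$

Starting from $v=|y|=\|y\|$, the machine repeats $v\leftarrow\frac12-|2v-\frac12|$ exactly $D$ times, and obtains $v=\|2^Dy\|$. Since $E\ge B\ge3m+5$, we have

$$R\,2^D(2\ell+1)\eta\le2^{3m+1+2\ell-3E\ell}\le1/16.$$

The function $\|\cdot\|$ is 1-Lipschitz, so Lemma 3 gives $|Rv-\#F|\le1/8$.

Finally, the machine rejects if $c>K^2$. Otherwise, it forms $r=v-(c-\frac12)/R$. Then $3/(8R)\le|r|\le3/4$, and $r>0$ if and only if $\#F\ge c$. The update $r\leftarrow|r+\frac14|-|r-\frac14|$ doubles $r$ and clips it to $[-\frac12,\frac12]$. After $2m+2$ updates, $r=\pm\frac12$, and a legal test gives the answer. □

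*Proposition 1:* Some feasible Ev-RNN[$\mathbb Q$], in which only one recurrent weight evolves and all other weights are static, decides COUNT in time $2^{n/2}s^{O(1)}$.

*Proof:* For each $m\ge1$, let $\mathcal L_m$ list the $2m$ rationals $2^{-B(m)}X_{i,e}$, with the selectors taken in $[0,M)$. They all lie in $[0,1/4]$. For $f\ge1$, let the $f$-th *frame* be the sequence

$$1,\ \mathcal L_1,\ \mathcal L_2,\ \dots,\ \mathcal L_{\lfloor\log_2f\rfloor}.$$

The single multiplier $w$ is the concatenation of all frames. A list $\mathcal L_m$ occurs at step $t$ only if $2^m\le t+1$. Hence $w(t)$ is computable in time $t^{O(1)}$, and the frame containing step $t$ has length $O(\log^2t)$. The machine recognizes the beginning of a frame by testing $w(t)-\frac12$, which is always legal.

On input $(F,c)$, let $m=\lceil n/2\rceil$. The machine first waits until it has seen $2^m$ frames begin. Frames missed while it updates its counter do no harm. From then on, every frame contains $\mathcal L_m$ at the same known positions. To multiply by an entry, the machine writes its position in unary, waits for a frame to begin, counts off that many steps, and uses instruction 3.

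Lemma 4 now applies with $E=B$, and with no error in (2). For some $A=2^ms^{O(1)}$, the computation consists of at most $A$ waits and $A$ other steps. Any step $t$ that it reaches thus satisfies $t=O(A\log^2t)$, whence $t=2^ms^{O(1)}$. Lemma 2 provides the network. □

A static network has only a fixed number of weights, whereas the number of selectors grows with $m$. We overcome this by expressing all selectors as polynomials of small degree in a few constants.

*Proposition 2:* For every $\varepsilon>0$, some feasible RNN[$\mathbb R$] decides COUNT in time $2^{(1/2+\varepsilon)n}s^{O(1)}$.

*Proof:* Fix an integer $k\ge3$. We use only values $m=zk^j$ with $k\le z<k^2$ and $j\ge1$. For large $n$, rounding $n/2$ up to two significant digits in base $k$ gives such an $m$ with $n/2\le m\le(1+1/k)n/2$. If $n$ is below a constant, or if $\ell>K$, enumeration takes time $s^{O(1)}$. We therefore assume that $n$ is large and $\ell\le K$.

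Put $J=2^{m/k}$. Cut each $a\in\{0,1\}^m$ into $k$ equal groups, read as integers $a^{(1)},\dots,a^{(k)}\in[0,J)$. Choose $Y_0,\dots,Y_{k+1}\in[0,M)$ such that $Y_{k+1}=1$ and, for all $a$ and $1\le g\le k$,

$$(J-1)!\,Y_0\equiv1,\qquad Y_g\equiv a^{(g)}\pmod{p_a}.$$

The number $Y_0$ exists because all prime factors of $M$ exceed $J$.

Suppose that position $i$ lies in group $g$. Let $V\subseteq[0,J)$ be the set of values of that group for which $a_i=e$, and put

$$Q(y)=(J-1)!\sum_{v\in V}\ \prod_{\substack{0\le v'<J\\ v'\ne v}}\frac{y-v'}{v-v'}=\sum_{d<J}Q_dy^d.$$

Since $(J-1)!/\prod_{v'\ne v}(v-v')=\pm\binom{J-1}{v}$, the $Q_d$ are integers. They are computable in time $J^{O(1)}$, and $\sum_d|Q_d|\le2^{J-1}J!<2^\Lambda$, where $\Lambda=J(1+m/k)$. By Lagrange interpolation, the integers $X_{i,e}=Y_0Q(Y_g)$ are selectors.

Let $\beta_g=\beta_g(m)=2^{-2B}Y_g$, so that $0\le\beta_g\le2^{-B-2}$. With $E=2BJ+\Lambda$, we have

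$$2^{-E}X_{i,e}=\sum_{d<J}(2^{-\Lambda}Q_d)\,\beta_0\,\beta_g^{\,d}\,\beta_{k+1}^{\,J-1-d}.\tag{3}$$

In particular, $|X_{i,e}|\le2^{E-2}$.

The machine has the finitely many constant multipliers

$$w_{z,g}=\sum_{j\ge1}\beta_g(zk^j)\in[0,1/4]\qquad(k\le z<k^2,\ \ 0\le g\le k+1).$$

These reals are computable in polynomial time, since precision $2^{-P}$ only requires the terms with $B(zk^j)\le P$.

Consider the term $\beta_g(m)$ of this series. The earlier terms have arguments at most $m/k$, so their sum is a dyadic rational computable in time $J^{O(1)}$. The later terms sum to at most $2^{-B(km)}$. The machine multiplies a register by $w_{z,g}$, and subtracts the contribution of the earlier terms by shift-and-add. In $J^{O(1)}$ steps, it has thus multiplied by a number in $[0,1/4]$ within $2^{-B(km)}$ of $\beta_g(m)$.

Evaluating (3) term by term in this way keeps all registers in $[-1,1]$. It gives a routine of duration $J^{O(1)}$ whose factor $\xi_{i,e}$ has error at most $J2^{-B(km)}$. Now $B(km)\ge mK^3$, whereas $4E\ell=O(mK^2J)$. Hence (2) holds for large $n$.

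By Lemma 4, the total time is $KJ^{O(1)}s^{O(1)}$, where the exponent of $J$ does not depend on $k$. This is $2^{(1/2+O(1/k))n}s^{O(1)}$. Taking $k$ large and applying Lemma 2 concludes the proof. □

Propositions 1 and 2 give the following unconditional result.

*Theorem 2:* The counting exponents of Ev-RNN[$\mathbb Q$], Ev-RNN[$\mathbb R$], and RNN[$\mathbb R$] are at most $1/2$. Time $2^{n/2}s^{O(1)}$ is achieved by a feasible rational network with a single evolving connection.

## V. The Counting Power of Coarse Networks

We now show that coarse networks are cheaper to simulate. This does not follow from the amount of information in their weights, since their $T$-tables may still contain $\Theta(T^2)$ independent bits. The reason is that these bits enter the computation additively, so that the work of processing them can be shared among many inputs.

The obstacle is that the saturation of a neuron may depend on very distant digits. We deal with it by adapting Nisan's communication protocol for threshold gates [19] (see also [20]).

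*Lemma 5:* Let $H=2^h\ge8$ and $\nu\ge2$. Let $v_1,\dots,v_r$ be integers with $|v_i|<H^\nu$, and let $v_i^{(j)}$ be $v_i/H^j$ rounded toward zero. Suppose that all $v_i^{(j)}$, for $0\le j\le\nu$, are tabulated modulo a prime $p\in[H^3,2H^3]$.

Given integers $\lambda_i$ with $\sum_i|\lambda_i|\le H$, the sign of $S=\sum_i\lambda_iv_i$ can be computed with $O(r\log\nu)$ operations on $O(h)$-bit numbers. The answer is correct unless $p$ belongs to a set of $O(\nu^2H)$ primes determined by the $\lambda_i$ and $v_i$.

*Proof:* Put $S_j=\sum_i\lambda_iv_i^{(j)}$. Then

$$S_0=S,\qquad S_\nu=0,\qquad|S_j-S/H^j|\le H.$$

Call $j$ *small* if $|S_j|\le H$. Exclude the primes that divide a nonzero integer $S_j-y$ with $|y|\le H$. There are $O(\nu H)$ such integers, each of absolute value at most $H^{\nu+2}$. Thus $O(\nu^2H)$ primes of the given range are excluded.

For any other $p$, an index $j$ is small if and only if the residue of $S_j$ in $(-p/2,p/2)$ lies in $[-H,H]$. This residue is computed with $O(r)$ operations.

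If $0$ is small, then $S$ equals its residue. Otherwise, since $\nu$ is small, bisection finds a $j$ which is not small while $j+1$ is small. No monotonicity is needed for this. Then $|S|\le2H^{j+2}$, so $|S_j|\le2H^2+H<p/2$, and $S_j$ equals its residue. As $|S_j|>H$, the numbers $S$ and $S_j$ have the same sign. □

We also use a theorem of Lotti and Romani [21] (see also [22]). For every $\varepsilon>0$, there is a $k_0$ such that a $\nu^{k_0}\times\nu$ matrix can be multiplied by a $\nu\times\nu$ matrix with $O(\nu^{k_0+1+\varepsilon})$ arithmetic operations. With at least $\nu^{k_0}$ rows, the cost is therefore $O(\nu^{1+\varepsilon})$ per row. The algorithm applies a fixed rational bilinear identity recursively, so its intermediate numbers have only $O(\log\nu)$ more bits than a product of two entries.

Below, $\tilde O$ hides powers of $\log T$.

*Proposition 3:* Let $\mathcal N$ be an Ev-RNN[$\mathbb R$]. Put $\rho=5/3$ if $\mathcal N$ is coarse, and $\rho=2$ otherwise. For every $\varepsilon>0$, there are an integer $k$ and a randomized RAM with the following property for all large $T$. Given a $T$-table and $T^k$ words of length at most $T$ that $\mathcal N$ classifies within time $T$, the RAM finds all the answers in time $O(T^{k+\rho+\varepsilon})$, with error probability at most $2^{-T^{1/3}}$.

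*Proof:* In the general case, Lemma 1 and fast multiplication give a cost of $\tilde O(T)$ per step and per word, which suffices.

Suppose that $\mathcal N$ is coarse. For large $T$, the table identifies the recurrent weights exactly. Let $q$ be their common denominator. Keep these weights and the activation values unrounded, and take the other weights from the table. By Lemma 1, the resulting trajectory $\tilde x$ determines the answers.

Put $U_t=2^Pq^t$ and $z(t)=U_t\tilde x(t)$. Equation (1) becomes the integer recurrence

$$z_i(t+1)=\min\big(U_{t+1},\max(0,y_i(t))\big),$$

$$y_i(t)=\sum_jq\,a_{ij}(t)z_j(t)+g_i(t,u(t)),$$

where $g_i(t,u)$ is $U_{t+1}$ times the contribution of the bias and of the input pair $u\in\{0,1\}^2$. We call $U_{t+1}$ and the $4N$ numbers $g_i(t,u)$ the *constants* of step $t$. They are the same for all words. Both they and the $z_i(t)$ have $O(T)$ bits.

Divide time into blocks of $L=\lceil T^{1/3}\rceil$ steps, the last one possibly shorter. We process all words together, block by block. At the beginning $t_0$ of a block, $z(t_0)$ is known in binary for each word. Within the block, we represent each $z_i(t)$ only as an integer combination of $r=O(L)$ numbers: the coordinates of $z(t_0)$ and the constants of the block.

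Let $\alpha$ bound all the sums $\sum_j|q\,a_{ij}(t)|$. By induction, the combinations representing $z_i(t)$, $y_i(t)$, and $y_i(t)-U_{t+1}$ have coefficient vectors of 1-norm at most $(\alpha+2)^L$. Lemma 5 thus applies with

$$h=\lceil L\log_2(\alpha+2)\rceil=\Theta(T^{1/3}),\qquad\nu=\Theta(T^{2/3}).$$

Choose one random prime $p\in[H^3,2H^3]$ for the whole simulation, and tabulate the required residues of all constants. This takes time $T^{O(1)}$, which is negligible once $k$ is large. Each block then involves three tasks.

First, for each word, we tabulate the residues of the truncations of $z(t_0)$. Horner's rule in base $H$ does this in time $\tilde O(T)$.

Second, we perform the steps of the block. At each step, we form the coefficient vector of $y_i(t)$, and find the signs of $y_i(t)$ and $y_i(t)-U_{t+1}$ by Lemma 5. These signs tell whether $z_i(t+1)$ is $0$, $y_i(t)$, or $U_{t+1}$, and so give its coefficient vector. There are $O(L)$ coefficients of $O(L)$ bits, so a step costs $\tilde O(L^2)$ per word. The block costs $\tilde O(L^3)=\tilde O(T)$ per word.

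Third, we convert the final state to binary. The terms involving $z(t_0)$ cost $\tilde O(T)$ per word. For the other terms, write each constant of the block as a row of $\nu$ signed digits in base $H$. This gives an $O(L)\times\nu$ matrix common to all words, which we pad to size $\nu\times\nu$. We multiply it on the left by the matrix whose $NT^k$ rows are the corresponding coefficient vectors. For $k\ge k_0$, this takes $O(\nu^{1+\varepsilon})$ operations on $O(h)$-bit numbers per row, hence time $\tilde O(T^{1+\varepsilon})$ per word. Propagating the carries costs $\tilde O(T)$ per word.

There are $O(T^{2/3})$ blocks, so the total is $\tilde O(T^{5/3+\varepsilon})$ per word. Starting from a smaller $\varepsilon$ absorbs the logarithms.

It remains to bound the error. An error-free run makes $O(T^{k+1})$ sign tests, whose arguments do not depend on $p$. If $p$ is excluded by none of them, then by induction the actual run is the error-free one. The range contains $\Omega(H^3/h)$ primes, so $p$ is excluded with probability $O(T^{k+1}\nu^2h/H^2)$. This is at most $1/(2H)$ for large $T$. Sampling $O(h^2)$ integers fails to find a prime with probability at most $1/(2H)$ as well. Since $h\ge T^{1/3}$, the claimed bound follows. □

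An amortized simulation is enough for our purpose, because one counting problem splits into many smaller ones. Fast rectangular matrix multiplication is put to a related use in [23].

*Proposition 4:* Suppose that a network $\mathcal N$ decides COUNT in time $2^{\gamma n}s^{O(1)}$, where $\gamma\rho<1$ and $\rho$ is as in Proposition 3. Then (H) is false. If $\mathcal N$ is feasible, the algorithm refuting (H) needs no advice.

*Proof:* We may assume that $\gamma$ is positive and rational. Choose $\varepsilon>0$ with $\gamma(\rho+\varepsilon)<1$, and take $k$ from Proposition 3. Given $F$, put $m=\lceil\mu n\rceil$, for a small rational $\mu>0$ to be fixed. Assigning the last $n-m$ variables in all ways gives $2^{n-m}$ formulas in $m$ variables, whose counts sum to $\#F$.

Run the binary searches for all these counts in parallel, in $m+1$ rounds. For a large enough constant $d\ge4$, every query has length at most $T=2^{\lceil\gamma m\rceil}s^d$ and is classified within time $T$. Take a $T$-table as advice, or compute it if $\mathcal N$ is feasible. Answer the queries of each round in batches of $T^k$, filling the last batch with repetitions. The total time is

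$$2^{n-m}\,T^{\rho+\varepsilon}s^{O(1)}+T^{O(1)}.$$

The first term is at most $2^{n-(1-\gamma(\rho+\varepsilon))\mu n}s^{O(1)}$. The exponent in the second term does not depend on $\mu$, so this term is at most $2^{n/2}s^{O(1)}$ when $\mu$ is small. The error probability is at most $(n+1)2^n2^{-s^{4/3}}$, which tends to $0$ because $n\le s$. □

The results are summarized in the following theorem.

*Theorem 3:* Assume (H).

(a) The counting exponents of Ev-RNN[$\mathbb Q$], Ev-RNN[$\mathbb R$], and RNN[$\mathbb R$] are all exactly $1/2$.

(b) The counting exponent of coarse networks is at least $3/5$.

(c) Some language in **P** is decided in linear time by a feasible rational network with a single evolving connection, but by no coarse network in time $O(|u|^\lambda)$ on inputs $u$, for any $\lambda<6/5$.

If only feasible networks are considered, the version of (H) without advice suffices.

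*Proof:* Parts (a) and (b) follow from Propositions 1, 2, and 4.

For (c), append to each word of COUNT a one followed by exactly $2^{\lceil n/2\rceil}s^d$ zeros, where $d$ is a large constant. Enumeration shows that this language is in **P**. A register machine checks the length of the padding in linear time, and then runs the program of Proposition 1. Despite the later start, each wait lasts $O(s^2)$ steps, so the total time is linear for large $d$.

Conversely, suppose that a coarse network decides this language in time $O(|u|^\lambda)$, with $1\le\lambda<6/5$. The proof of Proposition 4 applies with $\gamma=\lambda/2<3/5$, since each query can be padded in time $\tilde O(T)$. This contradicts (H). □

## VI. Conclusion

We proved that a single evolving connection lets a finite rational network count $2^n$ assignments exactly in about $2^{n/2}$ steps. Its evolution is fixed in advance and computable in polynomial time. As observed in [3], a recursive evolution cannot take a network beyond the Turing limit. It can nevertheless give a speed on a natural problem that, to our knowledge, no conventional algorithm achieves. Like the model itself, this speed relies on exact analog values, and we make no claim about its physical realization.

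Under (H), the equivalence of evolving rational, evolving real, and static real networks persists at the level of the counting exponent. The usual normal forms do not share it. Moving all precision and evolution into the biases, or using only two-valued evolving weights, preserves **P/poly** but forces a polynomial slowdown. These lower bounds are conditional, and their unconditional content is given by Propositions 3 and 4.

Several questions remain. Under (H), we have only located the counting exponent of coarse networks between $3/5$ and $1$. We do not know whether a single static real network attains the exponent $1/2$, since the number of real weights in Proposition 2 grows as $\varepsilon$ decreases. Finally, Proposition 1 gives time $2^{n/2+o(n)}$ for polynomial-size circuits of fan-in two and depth $o(n)$, which unfold into formulas of length $2^{o(n)}$. An extension to all circuits would give a square-root speedup over the enumeration of witnesses for every problem in **NP**.
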